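\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{assumption}{Assumption}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cost}{\mathsf{cost}}

\begin{document}
\title{Scheduling with Predictions When Interruptions Are Costly}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A radiologist whose worklist is ordered by a classifier will sometimes discover, partway through a case, that the case is not urgent. Cho, Henderson and Shmoys proved that a fixed threshold on predicted urgency optimally decides when to set such a case aside, provided that interruptions are free. They left open what to do when an interrupted case takes longer to finish.

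We solve this problem exactly. Interruptions may slow down the remaining work, take time of their own, and incur increasing charges. We give a closed-form rule with a moving threshold and prove that it is optimal among all non-anticipating policies. The earlier theorem is the case of zero overhead, while with overhead every fixed threshold can lose a factor close to two. We then drop the assumption that the prevalence of urgent cases is known, and compute in polynomial time both an optimal policy for any prior and a policy with the best possible competitive ratio. With three priority classes, opening the most promising case first can be strictly suboptimal. For any number of classes we give a polynomial-time approximation scheme.
\end{abstract}

\section{Introduction}

Image classifiers can flag a time-sensitive condition well before a radiologist reaches the case, which makes them a natural tool for ordering a worklist. They also make mistakes. A radiologist may open a flagged case and find after a few minutes that it is routine. She can finish it, keeping every other patient waiting, or she can put it aside and look for a case that is really urgent.

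Cho, Henderson and Shmoys \cite{chs} modeled this choice as a single-machine scheduling problem. Jobs have unit length and one of two weights, and the weight of a job is revealed once an $\alpha$ fraction of it has been processed. Their main result \cite[Theorem 3]{chs} is that the expected weighted sum of completion times is minimized by the \emph{$\beta$-threshold rule}: open jobs in order of predicted urgency, and put a non-urgent job aside exactly when the next job is urgent with probability greater than a constant $\beta$.

That theorem assumes that nothing is lost by an interruption. A radiologist who returns to a case, however, has to reload the images and recall what she has already checked. In \cite[Section 6]{chs} the authors propose to model this by multiplying the remaining work by a factor $\gamma>1$, and report that their attempts at this version did not succeed. The difficulty is that an interruption now creates work. That work delays every job already put aside, so decisions about different jobs are no longer separate. We therefore ask: \textit{which cases should be interrupted, and when should they be resumed, if every interruption has a price?}

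Our main result, Theorem~\ref{thm:main}, answers this question for every $\gamma\ge1$ and arbitrary predicted probabilities. It also allows a set-aside time and increasing charges, which cover a cap on the number of interruptions. Each position $k$ in the list receives a score $g_k$, and all scores are computed in one pass. A non-urgent job is preempted when its score exceeds a threshold that moves up with each preemption. A second, fixed threshold says when to resume. Without overhead this is the $\beta$-threshold rule. With overhead, the $\beta$-threshold rule can be worse by an arbitrarily large factor, and retuning $\beta$ does not restore optimality (Proposition~\ref{prop:fixed}).

We then relax two other assumptions of \cite{chs}. If the prevalence of urgent jobs is unknown, each opened job carries information about the rest. We show that sorting by prediction remains optimal for every prior, and obtain an optimal policy in polynomial time (Theorem~\ref{thm:prior}). This leads to a policy with the best possible competitive ratio (Theorem~\ref{thm:minimax}). To our knowledge, both results are new even for free preemption. Finally, we show that sorting fails with three priority classes (Proposition~\ref{prop:three}), and we give an approximation scheme for any number of classes and inspection points (Theorem~\ref{thm:ptas}).

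\paragraph{Related Work}
The model of \cite{chs} was taken up by Shen, Vitercik and Wikum \cite{svw}, who quantify how the $\beta$-threshold rule benefits from a finely calibrated predictor. Preemption is free in their work. With free preemption and independent jobs, optimal policies for much richer job models come from the Gittins index \cite{gittins,scully}. Switching penalties break this theory. Banks and Sundaram \cite{banks} show that in general no index policy is optimal, and Asawa and Teneketzis \cite{asawa} characterize optimal policies only in part.

The closest exact results that we know of concern optional testing. Sun, Argon and Ziya \cite{saz} consider a provider who may spend time on triage of statistically identical patients from two hidden classes. Their optimal policy is a switching curve in the numbers of unclassified and low priority patients, and our rule has a similar shape when all predictions are equal. Levi, Magnanti and Shaposhnik study testing of identically distributed jobs \cite{lms19}, and give heuristics with performance guarantees for heterogeneous jobs \cite{lms24}. In these models the extra time buys information and is spent before the type is seen. In ours, inspection is part of the work, and the extra time is spent after the type is seen.

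Preemption overhead has recently been studied for jobs of unknown length, by Bridges \cite{bridges} with interval predictions and by J\"ager, Klimm, Schicker and Warode \cite{jksw} with partial loss of progress. Blue, Im and Lindermayr \cite{bil} use predictions to limit the number of preemptions. These papers prove worst-case guarantees. Ramakrishna, Peng and Scully \cite{rps} analyze priority queues with pause and resume overheads when classes are known.

We borrow several techniques. Splitting the objective into pairwise delays is standard \cite{mpt}, and is used in \cite[Section 4]{chs} to evaluate particular policies. We use it to bound all policies, by a hindsight argument in the spirit of information relaxations \cite{bss}. The approximation scheme enforces machine capacity only in expectation, following Whittle \cite{whittle}, and rounds jobs independently, as in \cite{ss,ssu}.

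Section~\ref{sec:model} states the model, and Section~\ref{sec:rule} presents the rule and proves it optimal. Section~\ref{sec:analysis} evaluates it. Section~\ref{sec:ext} treats unknown prevalence and additional classes, and Section~\ref{sec:disc} lists what remains open.

\section{Problem Formulation}\label{sec:model}

We keep the setting of \cite{chs} and add a price for preemption.

\paragraph{Problem Data}
One machine must process jobs $[n]=\{1,\dots,n\}$, all available at time 0. An uninterrupted job takes one unit of time. Urgent jobs have weight $\omega_0$ and non-urgent jobs have weight $\omega_1$, where $\omega_0>\omega_1>0$. Write $\Delta=\omega_0-\omega_1$ and let $Y_j$ indicate that job $j$ is urgent, so that its weight is $w_j=\omega_1+\Delta Y_j$.

Given the predictions, the $Y_j$ are independent with known probabilities $p_j=\mathbb{P}(Y_j=1)$. A binary classifier produces two distinct values of $p_j$, but we allow arbitrary values. Jobs are numbered so that $p_1\ge\dots\ge p_n$, and $\bar w_j=\omega_1+\Delta p_j$ is the mean weight of job $j$. The type of a job is revealed at its \emph{$\alpha$-point}, after $\alpha\in(0,1)$ units of processing. We retain the standing assumption of \cite{chs}.

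\begin{assumption}\label{asm}
$\omega_1<\omega_0(1-\alpha)$.
\end{assumption}

\paragraph{Model}
When the machine is free, it may open any unopened job or resume any preempted one. At an $\alpha$-point, it either finishes the job in hand in $1-\alpha$ further units or preempts it. A preemption has three consequences.
\begin{itemize}
\item Setting the job aside occupies the machine for $\delta\ge0$ units.
\item When resumed, the job runs to completion in $r=\gamma(1-\alpha)$ units, where $\gamma\ge1$.
\item The $m$th preemption incurs a charge $c_m$, where $0\le c_1\le\dots\le c_n$.
\end{itemize}
Taking $r=1$ models starting over, and making $c_m$ very large for $m>M$ imposes a cap of $M$ preemptions. We say that preemption is \emph{free} if $\gamma=1$, $\delta=0$ and all charges vanish. A job that has been preempted and not yet resumed is \emph{waiting}. Two derived quantities will be useful:
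\[
s=\delta+r-(1-\alpha)\ge0,\qquad \kappa=1-\alpha-\delta .
\]
Here $s$ is the work created by a preemption, and $\kappa$ is the time saved by a job that overtakes the preempted one. Note that $r=\kappa+s$.

\paragraph{Objective}
Let $C_j$ be the completion time of job $j$ and let $P$ be the set of jobs that are preempted. We minimize the expectation of
\[
\cost=\sum_{j=1}^n w_jC_j+\sum_{m=1}^{|P|}c_m
\]
over all non-anticipating policies. A policy may choose the opening order adaptively, preempt urgent jobs, idle, and randomize. Idle time reveals nothing and can be deleted, and a randomized policy is a mixture of deterministic ones. Hence one of the finitely many deterministic policies without idle time is optimal.

\paragraph{Scheduling Formulation}
If types are known, Smith's rule \cite{smith} processes the urgent jobs first and never preempts. With $n_0$ urgent jobs, this offline optimum is $\mathsf{OPT}(n_0)=\Delta\binom{n_0+1}{2}+\omega_1\binom{n+1}{2}$, whatever the overhead. If types are hidden and preemption is free, the optimal threshold of \cite{chs} is
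\[
\beta=\frac{\alpha}{1-\alpha}\cdot\frac{\omega_1}{\Delta}.
\]

\paragraph{Example}
Take six jobs with $\alpha=0.4$, $\omega_0=20$, $\omega_1=1$ and $p_j=1/19$, so that $\bar w_j=2$ and $p_j>\beta=2/57$. Let $\gamma=1.5$, with no set-aside time and no charges. Preempting a non-urgent job 5, as the $\beta$-threshold rule would, advances job 6 by $0.6$. This is worth $1.2$, but job 5 is delayed by $1.3$. Preempting a non-urgent job 4 is worth $2.4$ and delays that job by $2.3$, so it pays if no other job is waiting. If one job is waiting, that job is delayed by $0.3$ as well, and the preemption no longer pays. The right decision thus depends on position and on history, even though all predictions are equal.

\section{The Moving-Threshold Rule: An Optimal Policy}\label{sec:rule}

Suppose that a non-urgent job has been preempted, and compare with having finished it at once. If a later job $j$ overtakes it, the pair gains $\kappa\bar w_j-\omega_1$ in expectation. If it is resumed before $j$ is opened, the pair loses $s\bar w_j$. This suggests the definitions
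\begin{equation}\label{eq:defs}
v_j=\max\{\kappa\bar w_j-\omega_1,\,-s\bar w_j\},\qquad
g_k=\sum_{j>k}v_j,\qquad
t_m=ms\omega_1+c_m .
\end{equation}
The \emph{score} $g_k$ is the benefit of preempting job $k$. The \emph{threshold} $t_m$ is the price of the $m$th preemption, whose extra work delays $m$ non-urgent jobs. Algorithm~\ref{alg} compares the two. After sorting, it needs $O(n)$ arithmetic operations in total.

\begin{algorithm}[ht]
\caption{The Moving-Threshold Rule}\label{alg}
\begin{algorithmic}[1]
\Require $p_1\ge\dots\ge p_n$
\State $m\gets0$ \Comment{preemptions so far}
\For{$k=1,\dots,n$}
  \If{$r\bar w_k\le\omega_1$}
    \State resume all waiting jobs
  \EndIf
  \State process job $k$ up to its $\alpha$-point
  \If{job $k$ is non-urgent and $g_k>t_{m+1}$}
    \State preempt job $k$ and set $m\gets m+1$
  \Else
    \State finish job $k$
  \EndIf
\EndFor
\State resume all waiting jobs
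\end{algorithmic}
\end{algorithm}

Three lemmas prepare the proof of optimality. For later use, we prove them for all joint distributions of the form
\begin{equation}\label{eq:family}
\mathbb{P}(Y=y)=f(|y|)\prod_{j=1}^n p_j^{y_j}(1-p_j)^{1-y_j},\qquad y\in\{0,1\}^n,
\end{equation}
where $|y|=\sum_jy_j$ and $f\ge0$. Independence is the case $f\equiv1$. Conditioning on the types of some jobs leaves a distribution of the same form on the others, with the same $p_j$ and a new $f$.

\begin{lemma}\label{lem:urgent}
Some optimal policy never preempts an urgent job.
\end{lemma}
\begin{proof}
Simulate an optimal policy, but whenever it preempts an urgent job, finish that job and skip its later resumption. The result is non-anticipating. To compare costs, fix all types and make the changes one job at a time.

Suppose that urgent job $i$ is preempted at time $u$, and that $e$ other jobs complete in $(u,C_i)$. Each of them, and job $i$ too, receives at least $1-\alpha$ units of processing in this interval. Finishing $i$ at time $u+1-\alpha$ therefore advances it by at least $e(1-\alpha)$. Each of the $e$ jobs has weight at most $\omega_0$ and is delayed by at most $1-\alpha$. No other job is delayed, and the charges do not increase.
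\end{proof}

The opening order needs more care. Opening a less promising job first changes what is known when later preemptions are decided, and we will see in Section~\ref{sec:classes} that with three classes this can be an advantage.

\begin{lemma}\label{lem:order}
Under any distribution \eqref{eq:family}, some optimal policy never preempts an urgent job and opens the jobs in the order $1,\dots,n$.
\end{lemma}
\begin{proof}
By Lemma~\ref{lem:urgent}, we consider only policies that never preempt an urgent job. We use the following observation.
\begin{quote}
$(*)$ Moving an urgent job in front of the block of work immediately preceding it does not increase the cost, if only non-urgent jobs complete in the block.
\end{quote}
Indeed, a block with $e$ completions has length at least $e(1-\alpha)$, so the change is at most $e\omega_1-e(1-\alpha)\omega_0\le0$ by Assumption~\ref{asm}.

We show that from every state with a free machine, it is optimal to open the set $\mathcal S$ of unopened jobs in increasing order. The proof is by induction on $|\mathcal S|$, and $|\mathcal S|\le1$ is trivial. Take an optimal deterministic policy $\sigma$ and let $j$ be the first job it opens. By induction, we may assume that it then opens the rest in increasing order. If $j\ne i:=\min\mathcal S$, the second job opened is therefore always $i$.

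Since the order is fixed, we can regard $\sigma$ as a rule that responds to the sequence of revealed types. Write $\mathsf U$ and $\mathsf N$ for urgent and non-urgent. Let $F(x,z)$ be the cost of $\sigma$ when the first two types are $x\in\{\mathsf{UU},\mathsf{UN},\mathsf{NU},\mathsf{NN}\}$ and the remaining types are $z$. The same rule can be run with $i$ first and $j$ second, and $F$ does not change. Nor do the probabilities of $(\mathsf{UU},z)$ and $(\mathsf{NN},z)$. Put
\[
a=p_i(1-p_j)\ \ge\ b=p_j(1-p_i).
\]
By \eqref{eq:family}, there are numbers $\nu(z)\ge0$ such that $(\mathsf{UN},z)$ and $(\mathsf{NU},z)$ have probabilities $b\nu(z)$ and $a\nu(z)$ when $j$ is first. These probabilities are exchanged when $i$ is first. Putting $i$ first thus changes the expected cost by
\begin{equation}\label{eq:swap}
(a-b)(A-B),\quad\text{where}\quad A=\sum_z\nu(z)F(\mathsf{UN},z),\quad B=\sum_z\nu(z)F(\mathsf{NU},z).
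\end{equation}
If $A\le B$, we are done.

If $A>B$, we first modify $\sigma$ on the branch where the first job is urgent. After finishing that job, open the second job immediately.
\begin{enumerate}
\item[i] If the second job is urgent, finish it. Then perform the resumptions that $\sigma$ would have made between the two jobs, and continue as $\sigma$ does on $\mathsf{UU}$. By $(*)$, the cost is at most $F(\mathsf{UU},z)$.
\item[ii] If the second job is non-urgent, let $Q$ be the block that $\sigma$ executes when the \emph{first} job is non-urgent, from the start of that job until the start of the second. Carry out $Q$, with the job in hand in the role of that first job. Then continue as $\sigma$ does on $\mathsf{NU}$ after finishing the urgent second job. The schedule is that of $\sigma$ on $(\mathsf{NU},z)$ with an urgent job moved in front of $Q$. By $(*)$, the cost is at most $F(\mathsf{NU},z)$.
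\end{enumerate}
The modified policy is non-anticipating and unchanged on $\mathsf{NU}$ and $\mathsf{NN}$. It is no worse on $\mathsf{UU}$, and it replaces $A$ by some $A'\le B<A$. Hence it is still optimal. By \eqref{eq:swap}, it remains optimal when $i$ is put first. A last application of the induction hypothesis sorts the jobs after $i$; the same step applies when $A\le B$.
\end{proof}

Call a policy \emph{sorted} if it is deterministic, never idles, and has the two properties in Lemma~\ref{lem:order}. For $i\in P$ and $j>i$, let $I_{ij}$ indicate that job $i$ is still waiting when job $j$ is opened.

\begin{lemma}\label{lem:identity}
For every sorted policy and every realization of the types,
\begin{equation}\label{eq:identity}
\cost=\sum_{j=1}^n jw_j+\sum_{m=1}^{|P|}c_m+\sum_{i\in P}\Big(s\omega_1+\sum_{j>i}D_{ij}\Big),
\end{equation}
where $D_{ij}=I_{ij}\big(\omega_1-\kappa w_j+s\omega_1\one\{j\in P\}\big)+(1-I_{ij})\,sw_j$.
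\end{lemma}
\begin{proof}
Count overhead as work on the preempted job. The work on job $j$ itself contributes $w_j$ to $w_jC_j$, plus $s\omega_1$ if $j\in P$. For $i<j$, consider the weighted delay that the two jobs cause each other. Since $\alpha+\delta=1-\kappa$, it equals
\[
\begin{cases}
w_j & \text{if } i\notin P,\\
(1+s)w_j & \text{if } i\in P,\ I_{ij}=0,\\
(1-\kappa)w_j+\omega_1 & \text{if } i\in P,\ I_{ij}=1,\ j\notin P,\\
(1-\kappa)\omega_1+(1+s)\omega_1 & \text{if } i\in P,\ I_{ij}=1,\ j\in P.
\end{cases}
\]
In the last case both weights are $\omega_1$, so it does not matter which job is resumed first. Each of the last three expressions is $w_j+D_{ij}$. Summing over jobs and pairs gives \eqref{eq:identity}.
\end{proof}

\begin{theorem}\label{thm:main}
For independent types, the moving-threshold rule minimizes the expected cost among all non-anticipating policies, for every $\gamma\ge1$, every $\delta\ge0$ and all charges $0\le c_1\le\dots\le c_n$.
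\end{theorem}
\begin{proof}
By Lemma~\ref{lem:order}, it suffices to compare the rule with sorted policies. We derive a lower bound that does not depend on the policy, and then show that the rule attains it.

The jobs with $\kappa\bar w_j>\omega_1$ form a prefix $[K]$, possibly empty. By \eqref{eq:defs}, $v_j>0$ for $j\le K$ and $v_j\le0$ for $j>K$. Consequently,
\begin{equation}\label{eq:mono}
g_1\ge\dots\ge g_K,\qquad g_k\le0\ \text{ for }k>K,\qquad 0\le t_1\le t_2\le\cdots.
\end{equation}
Let $i_1<\dots<i_J$ be the non-urgent jobs in $[K]$. These are random, but do not depend on the policy.

\emph{The lower bound.} Fix a sorted policy. The variables $\one\{i\in P\}I_{ij}$ and $\one\{i\in P\}(1-I_{ij})$ are determined before job $j$ is opened, so they are independent of $w_j$. The expectation of \eqref{eq:identity} is therefore unchanged if we replace $D_{ij}$ by
\[
\bar D_{ij}=I_{ij}\big(\omega_1-\kappa\bar w_j+s\omega_1\one\{j\in P\}\big)+(1-I_{ij})\,s\bar w_j .
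\]
Let $P'=P\cap[K]$. We claim that
\begin{equation}\label{eq:pair}
\bar D_{ij}\ge-v_j+s\omega_1\one\{j\in P'\}.
\end{equation}
If $I_{ij}=1$, this follows from $v_j\ge\kappa\bar w_j-\omega_1$. If $I_{ij}=0$ and $j\notin P'$, it follows from $v_j\ge-s\bar w_j$. If $I_{ij}=0$ and $j\in P'$, it follows from $\bar w_j\ge\omega_1$ and $v_j>0$.

Now sum \eqref{eq:pair}. There are exactly $\binom{|P'|}{2}$ pairs $i<j$ with $i\in P$ and $j\in P'$, so
\begin{align}
\sum_{m=1}^{|P|}c_m+\sum_{i\in P}\Big(s\omega_1+\sum_{j>i}\bar D_{ij}\Big)
&\ge\sum_{m=1}^{|P|}c_m+\sum_{i\in P}(s\omega_1-g_i)+s\omega_1\binom{|P'|}{2}\label{eq:c1}\\
&\ge\sum_{m=1}^{|P'|}t_m-\sum_{i\in P'}g_i\label{eq:c2}\\
&\ge-\sum_{m=1}^{J}(g_{i_m}-t_m)^+.\label{eq:c3}
\end{align}
In \eqref{eq:c2} we dropped the charges with $m>|P'|$ and the terms with $i>K$, all of which are nonnegative. For \eqref{eq:c3}, note that $P'\subseteq\{i_1,\dots,i_J\}$. The $m$th smallest element of $P'$ is thus at least $i_m$, and its score is at most $g_{i_m}$ by \eqref{eq:mono}. We conclude that
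\begin{equation}\label{eq:lower}
\E(\cost)\ge\sum_{j=1}^n j\bar w_j-\E\sum_{m=1}^{J}(g_{i_m}-t_m)^+ .
\end{equation}

\emph{The rule attains the bound.} By \eqref{eq:mono}, the sequence $g_{i_m}-t_m$ is nonincreasing. The rule preempts $i_1,i_2,\dots$ for as long as this sequence is positive. Once it declines, its threshold stays fixed and no later score exceeds it. It never preempts a job outside $[K]$. Hence
\[
P=P'=\{i_m: g_{i_m}>t_m\},
\]
and \eqref{eq:c2} and \eqref{eq:c3} are equalities.

It remains to check equality in \eqref{eq:pair} for $i\in P$ and $j>i$. Recall that $r=\kappa+s$ and that $\bar w_j$ is nonincreasing in $j$.
\begin{enumerate}
\item[i] If $r\bar w_j>\omega_1$, then $v_j=\kappa\bar w_j-\omega_1$. The rule resumes nothing before opening $j$, so $I_{ij}=1$ and equality holds.
\item[ii] If $r\bar w_j\le\omega_1$, then $v_j=-s\bar w_j$ and $j>K$. The rule resumes all waiting jobs before opening $j$, so $I_{ij}=0$ and equality holds.
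\end{enumerate}
Thus \eqref{eq:c1} is an equality too, and the rule attains \eqref{eq:lower}.
\end{proof}

Step \eqref{eq:c3} lets the set of preempted jobs be chosen in hindsight. Hindsight is of no use there, because the best opportunities to preempt come first and the price never falls. The main theorem of \cite{chs} is a special case.

\begin{corollary}
If preemption is free, the moving-threshold rule is the $\beta$-threshold rule, up to the order in which opened non-urgent jobs are finished.
\end{corollary}
\begin{proof}
Here $t_m=0$ and $v_j=(1-\alpha)\Delta(p_j-\beta)^+$. A non-urgent job $k$ is preempted exactly when $k<n$ and $p_{k+1}>\beta$. Waiting jobs are resumed before job $k$ exactly when $p_k\le\beta$.
\end{proof}

With overhead, the rule runs in up to three phases. In the first, it preempts every non-urgent job. In the second, it finishes new non-urgent jobs on the spot while the earlier ones keep waiting. The third begins when $p_k$ falls to $\frac{1-r}{r}\cdot\frac{\omega_1}{\Delta}$ or below, at which point the rule clears the waiting jobs and continues without preemption. The second phase has no counterpart in the $\beta$-threshold rule.

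\section{Analysis of the Moving-Threshold Rule}\label{sec:analysis}

\subsection{Performance Analysis}

The proof of Theorem~\ref{thm:main} also gives the optimal value. Let $N_k$ be the number of non-urgent jobs among $1,\dots,k-1$.

\begin{proposition}\label{prop:value}
The minimum expected cost is
\begin{equation}\label{eq:value}
\sum_{j=1}^n j\bar w_j-\sum_{k=1}^n(1-p_k)\,\E\big[(g_k-t_{N_k+1})^+\big].
\end{equation}
\end{proposition}
\begin{proof}
In \eqref{eq:lower}, a non-urgent job $k\le K$ is $i_m$ for $m=N_k+1$, and $N_k$ is independent of $Y_k$. The terms with $k>K$ vanish by \eqref{eq:mono}.
\end{proof}

The first sum is the cost of processing the sorted list without preemption, so the second is the exact value of being allowed to preempt. In particular, the guarantees for the nonpreemptive policy carry over. Suppose that jobs are independently urgent with a known probability, and that labels come from a binary classifier with false negative and false positive rates $\varepsilon_0,\varepsilon_1\le1/2$. By \cite[Lemma 1]{chs}, the nonpreemptive policy has expected cost at most
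\[
\Big(1+\frac{\varepsilon_0+\varepsilon_1}{2}\big(\sqrt{\omega_0/\omega_1}-1\big)\Big)\,\E(\mathsf{OPT}).
\]
The moving-threshold rule satisfies this bound however large the overhead is.

\subsection{Comparison with Fixed Thresholds}

One might hope to absorb the overhead by replacing $\beta$ with another constant. When all $p_j$ are equal, such a rule has only two possible behaviors. It either never preempts, or it preempts every non-urgent job before job $n$ and resumes them all at the end.

\begin{proposition}\label{prop:fixed}
Let $p_j=p\in(\beta,1)$ and $\bar w_j=\bar w$ for all $j$. Let $\gamma>1$, with no set-aside time and no charges. Put $q=1-p$, $a=(1-\alpha)\bar w-\omega_1>0$ and $b=qs\omega_1>0$. As $n\to\infty$, the quantity $2\,\E(\cost)/n^2$ tends to
\[
\bar w,\qquad \bar w-q(a-b),\qquad \bar w-\frac{qa^2}{a+b}
\]
for never preempting, always preempting, and the moving-threshold rule, respectively.
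\end{proposition}
\begin{proof}
The first limit is immediate. We have $g_k=a(n-k)$, $t_m=ms\omega_1$ and $\E|N_k+1-qk|=O(\sqrt n)$. The second sum in \eqref{eq:value}, divided by $n^2$, therefore tends to
\[
q\int_0^1\big(a(1-x)-bx\big)^+dx=\frac{qa^2}{2(a+b)} .
\]
For the policy that always preempts, Lemma~\ref{lem:identity} with all $I_{ij}=1$ gives \eqref{eq:value} with the positive part removed and the second sum taken over $k<n$. The integral then gives $q(a-b)/2$.
\end{proof}

The better of the first two limits exceeds the third by $q\min(a,b)^2/(a+b)$. Thus, for every $\gamma>1$, every fixed threshold loses a constant fraction of the cost on these instances. As $\gamma\to\infty$, the ratio between the $\beta$-threshold rule and the optimal policy is unbounded. If $\gamma$ is chosen so that $b=a$, every fixed threshold loses the factor $\bar w/(\bar w-qa/2)$. This factor tends to 2 as $\alpha\to0$, $p\to0$ and $p\omega_0/\omega_1\to\infty$.

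\section{Extensions}\label{sec:ext}

\subsection{Unknown Prevalence}

So far, computing $p_j$ from a label has required knowing how common urgent cases are. Suppose instead that the number $n_0$ of urgent jobs has an arbitrary prior $\mu$, and that the urgent set is uniformly random given $n_0$. This covers an uncertain prevalence as well as a batch with a known number of urgent cases.

Labels are generated independently given the types. Let the observed label of job $j$ have probability $L_j^{\mathsf U}$ if the job is urgent and $L_j^{\mathsf N}$ if it is not. By Bayes' rule, the posterior has the form \eqref{eq:family} with
\[
p_j=\frac{L_j^{\mathsf U}}{L_j^{\mathsf U}+L_j^{\mathsf N}},\qquad f(h)\propto\mu(h)\Big/\binom nh .
\]
The $p_j$ are no longer marginal probabilities, but we still number the jobs so that they are nonincreasing. This order does not depend on $\mu$.

\begin{theorem}\label{thm:prior}
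For every distribution \eqref{eq:family}, an optimal policy can be computed with $O(n^4)$ arithmetic operations, or $O(n^3)$ if all charges are equal. The policy is sorted, and before each opening it resumes either all waiting jobs or none.
\end{theorem}
\begin{proof}
By Lemma~\ref{lem:order}, we may optimize over sorted policies. Define
\[
Z_{n+1}(h)=f(h),\qquad Z_k(h)=p_kZ_{k+1}(h+1)+(1-p_k)Z_{k+1}(h).
\]
If $h$ of the first $k-1$ jobs are urgent, then job $k$ is urgent with probability $\pi_k(h)=p_kZ_{k+1}(h+1)/Z_k(h)$, whichever jobs those are. We omit states and transitions of probability zero, and abbreviate $\pi=\pi_k(h)$. The conditional mean $W_k(h)$ of $\sum_{j\ge k}w_j$ satisfies $W_{n+1}=0$ and
\[
W_k(h)=\omega_1+\Delta\pi+\pi W_{k+1}(h+1)+(1-\pi)W_{k+1}(h).
\]

Let $\ell_j$ be the number of jobs waiting when job $j$ is opened. Using $r=\kappa+s$, we can rearrange \eqref{eq:identity} as
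\[
\cost=\sum_j jw_j+\sum_j\ell_j(\omega_1-rw_j)+s\sum_{j\in P}\Big(\omega_1(\ell_j+1)+\sum_{i>j}w_i\Big)+\sum_{m=1}^{|P|}c_m .
\]
The first sum does not depend on the policy. Let $V_k(h,\ell,m)$ be the least conditional expectation of the other terms arising from jobs $k,\dots,n$, when $m$ preemptions have been made and $\ell\le m$ jobs are waiting. Then $V_{n+1}=0$ and $V_k(h,\ell,m)=\min_{0\le\ell'\le\ell}H_k(h,\ell',m)$, where
\begin{align*}
H_k(h,\ell,m)={}&\ell\big(\omega_1-r(\omega_1+\Delta\pi)\big)+\pi V_{k+1}(h+1,\ell,m)\\
&+(1-\pi)\min\Big\{V_{k+1}(h,\ell,m),\\
&\qquad\quad c_{m+1}+s\big(\omega_1(\ell+1)+W_{k+1}(h)\big)+V_{k+1}(h,\ell+1,m+1)\Big\}.
\end{align*}
The outer minimum chooses how many jobs keep waiting. The inner one chooses whether to preempt job $k$ if it is non-urgent.

Suppose that $V_{k+1}$ is concave in $\ell$. Then so is $H_k$, because sums and minima preserve concavity. A concave function on an interval is minimized at an endpoint, so
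\[
V_k(h,\ell,m)=\min\{H_k(h,0,m),\,H_k(h,\ell,m)\},
\]
which is again concave in $\ell$. By induction, it is optimal to resume all waiting jobs or none. Each of the $O(n^4)$ states takes $O(1)$ operations, and $m$ can be dropped when the charges are equal.
\end{proof}

For free preemption, the recursion gives an adaptive version of the $\beta$-threshold rule.

\begin{corollary}
Suppose that preemption is free. With $\pi=\pi_k(h)$, define $G_{n+1}=0$ and
\[
\Gamma_k(h)=\pi G_{k+1}(h+1)+(1-\pi)G_{k+1}(h),\qquad G_k(h)=\big(\pi-\beta+\Gamma_k(h)\big)^+.
\]
It is optimal to open job $k$ ahead of the opened non-urgent jobs exactly when $\pi_k(h)>\beta-\Gamma_k(h)$.
\end{corollary}
\begin{proof}
We show by backward induction that $V_k$ is affine in $\ell$ with slope $-(1-\alpha)\Delta G_k(h)$. Assume this for $k+1$. The inner minimum is then attained by preempting, and $H_k$ is affine in $\ell$ with slope $-(1-\alpha)\Delta(\pi-\beta+\Gamma_k(h))$. It is optimal to keep all jobs waiting if this slope is negative, and to resume them all otherwise.
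\end{proof}

The updated probability is thus compared with a threshold that is at most $\beta$. The correction $\Gamma_k(h)\ge0$ is the value of still having the option to defer after job $k$ has been seen.

\paragraph{Competitive Analysis}
We can also do without a prior. As in \cite[Section 4.2]{chs}, let an adversary choose the types, after which binary labels are drawn with known error rates $\varepsilon_0,\varepsilon_1\le1/2$. The \emph{competitive ratio on $n$ jobs} of a randomized policy is the maximum of $\E(\cost)/\mathsf{OPT}(n_0)$ over the adversary's choices. Theorem 4 of \cite{chs} bounds this ratio for three particular policies under free preemption. The next result attains the minimum over all policies.

\begin{theorem}\label{thm:minimax}
For rational data, one can compute a randomized policy with the smallest possible competitive ratio on $n$ jobs, in time polynomial in $n$ and the length of the data.
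\end{theorem}
\begin{proof}
Let $\Sigma$ be the finite set of policies that sort the jobs by label, breaking ties uniformly at random, and then run a sorted policy chosen according to the number of urgent labels. The expected cost of $\sigma\in\Sigma$ depends on the adversary's choice only through $n_0$. Denote it by $M(\sigma,n_0)$. By linear programming duality, the best competitive ratio of a mixture of policies in $\Sigma$ is
\begin{equation}\label{eq:game}
R=\max_{x}\ \min_{\sigma\in\Sigma}\ \sum_{n_0=0}^n x(n_0)\frac{M(\sigma,n_0)}{\mathsf{OPT}(n_0)},
\end{equation}
where $x$ ranges over probability vectors.

For fixed $x$, the sum is a constant multiple of the expected cost under the prior $\mu(n_0)\propto x(n_0)/\mathsf{OPT}(n_0)$. By Theorem~\ref{thm:prior}, a member of $\Sigma$ minimizes this cost among all policies. So if the adversary draws $n_0$ from a maximizing $x$ and places the urgent jobs uniformly, every policy has average ratio at least $R$. No policy can therefore have a competitive ratio below $R$.

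Problem \eqref{eq:game} is a linear program with $n+2$ variables and one constraint for each $\sigma$, and its coefficients have polynomial length. To separate, apply Theorem~\ref{thm:prior} to each possible number of urgent labels, choosing actions arbitrarily in states of probability zero. This gives a minimizing $\sigma$. Its actions depend only on the states of the recursion, so each $M(\sigma,n_0)$ can be computed by a pass over those states. By the equivalence of separation and optimization \cite{gls}, we obtain in polynomial time an optimal dual solution of polynomial support, which is the required mixture.
\end{proof}

\subsection{More Priority Classes}\label{sec:classes}

We return to independent jobs and allow more than two weights. The natural generalization of Lemma~\ref{lem:order} is false, even when the weight distributions are ordered by likelihood ratio.

\begin{proposition}\label{prop:three}
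Let job 1 have weight uniform on $\{2,9\}$, and let jobs 2 and 3 have weights uniform on $\{1,2,9\}$. Let $\gamma=2$, with no set-aside time and no charges. For all sufficiently small $\alpha>0$, no optimal policy opens job 1 first.
\end{proposition}
\begin{proof}
There are finitely many deterministic policies without idle time, and the cost of each is affine in $\alpha$. It therefore suffices to prove a strict inequality at $\alpha=0$.

By the proof of Lemma~\ref{lem:urgent}, a job of weight 9 need not be preempted. Every resumption then has weight-to-length ratio at most 1, while every uninterrupted job has ratio at least 1. By Smith's interchange argument, we may assume that the last job opened is not preempted, and that resumptions come at the end, heaviest first. None of these changes affects the opening order.

Suppose that the first two jobs opened have weights $x$ and $y$, and that the last has mean weight 4. With the better decision for the second job, the expected cost is
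\[
\begin{cases}
\min\{x+2y+12,\ x+4y+8\} & \text{if the first job is finished at once,}\\
\min\{4x+y+8,\ 4+3\max(x,y)+5\min(x,y)\} & \text{if it is preempted.}
\end{cases}
\]
If job 1 is opened first, then $y$ is uniform on $\{1,2,9\}$. For $x=2$, the three costs are $14,18,32$ after finishing and $15,18,25$ after preempting. For $x=9$, they are $21,25,39$. The least expected cost is $(58+85)/6=143/6$.

Now use the order $2,1,3$, and preempt the first job unless $x=9$. Here $y$ is uniform on $\{2,9\}$. The costs are $14,21$ for $x=1$, then $18,25$ for $x=2$, and $25,39$ for $x=9$. The expected cost is $142/6$.
\end{proof}

We do not have an exact solution beyond two classes, but we can come arbitrarily close in a much broader model. Let each job be an explicitly given finite rooted tree. The job starts at the root. Processing an internal node takes a given positive time and moves the job to a child, drawn from a given distribution independently of everything else. The job completes on reaching a leaf, which specifies its weight $w_j\ge0$. On reaching an internal node, the job may be preempted. Doing so incurs a set-aside time, an extra resumption time and a charge, each nonnegative and depending on the node.

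This model includes any number of classes, job-specific $\alpha$-points, several inspection points and inconclusive inspections. Let $L$ bound the machine time that any one job can use, overhead included. Let $z^*$ be the minimum expected cost over non-anticipating policies, and let $N$ be the input size.

\begin{theorem}\label{thm:ptas}
A randomized policy with expected cost at most $z^*+3L\sum_j\E(w_j)$ can be computed in polynomial time. If every internal node takes time at least $\tau$, then for every $\eta\in(0,1]$ a policy with expected cost at most $(1+\eta)z^*$ can be computed in time $N^{O(L/(\tau\eta))}$.
\end{theorem}
\begin{proof}
A \emph{piece} of a job runs from its opening or resumption to its completion or next preemption, overhead included. In a schedule without idle time, give a piece the \emph{rank} $d\in\{0,\dots,n\}$ if it starts in $[dL,(d+1)L)$. The pieces of rank at most $d$ have total length at most $(d+2)L$. If $d_j$ is the rank of the last piece of job $j$, then $C_j\ge Ld_j$.

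Consider the following decision process for a single job. It chooses an initial rank. At each later internal node it either continues with the same rank, or preempts and chooses a rank at least as large. Its states are pairs of a node and a rank. The probabilities of its state-action pairs satisfy the usual flow conservation equations. Conversely, every nonnegative solution of these equations is realized by choosing actions in proportion to their flow. Any scheduling policy without idle time induces such a flow for each job, because the rank of a piece is fixed before its transitions are drawn, and transitions are independent of the past given the node.

Now choose one flow per job to minimize $L\sum_j\E(w_jd_j)$ plus the expected charges, subject to
\begin{equation}\label{eq:capacity}
\E(\text{total length of all pieces of rank at most }d)\le(d+2)L,\qquad d=0,\dots,n.
\end{equation}
This is a linear program of polynomial size, and by the preceding remarks its value $z_{\rm LP}$ is at most $z^*$.

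Let each job follow its optimal flow, independently of the others. Whenever the machine is free, run the next piece of an unfinished job of smallest current rank. The rank of job $j$ never exceeds $d_j$, so every piece that runs before $j$ completes has rank at most $d_j$. The trajectories of the other jobs are independent of that of job $j$, and \eqref{eq:capacity} gives
\[
\E(C_j\mid\text{trajectory of job }j)\le L+(d_j+2)L .
\]
The trajectory determines $w_j$. Multiplying by $w_j$, taking expectations and adding the charges shows that the expected cost is at most $z_{\rm LP}+3L\sum_j\E(w_j)$. This proves the first claim.

For the second, let $T=3L/\eta$. Enumerate all histories without idle time, cutting each at the first end of a piece at or after time $T$, or when all jobs are complete. At most $(T+L)/\tau$ nodes are processed before the cut, so there are $N^{O(L/(\tau\eta))}$ histories. What remains at a cut is an instance of the same kind, once resumption times are added to the current nodes. Let $W$ be its expected total weight, let $z'_{\rm LP}$ be the value of its linear program, and let $u$ be the time of the cut. Assign to the history the value
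\[
(\text{charges so far})+\sum_{j\text{ complete}}w_jC_j+uW+z'_{\rm LP}+3LW .
\]
Minimize the expectation of this value by backward induction, and after the cut use the policy from the first claim. The expected cost is at most the minimum found. Evaluating the same expectation under an optimal policy shows that the minimum is at most $z^*+3L\,\E(W)$, with $\E(W)$ taken under that policy. Every job unfinished at the cut completes after time $T$, so $T\,\E(W)\le z^*$. The expected cost is therefore at most $(1+\eta)z^*$.
\end{proof}

For unit jobs with fixed $\alpha$, $\gamma$ and $\delta$ and a constant charge, we may take $L=1+s$ and $\tau=\min(\alpha,1-\alpha)$. Theorem~\ref{thm:ptas} is then a polynomial-time approximation scheme for any number of classes and arbitrary job-specific weight distributions.

\section{Discussion and Future Directions}\label{sec:disc}

Costly interruptions change the optimal policy of \cite{chs}, but they leave it simple. Cases should still be opened in order of predicted urgency. Interruptions should be spent on the earliest false alarms, when many patients remain to benefit and few cases have been set aside. After that, a routine case should be finished on the spot, even if the next case looks as urgent as the first one did.

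Several questions remain. We do not know whether an exactly optimal policy can be found in polynomial time for three or more classes with arbitrary predictions, and Proposition~\ref{prop:three} shows that such an algorithm cannot simply sort. Theorem~\ref{thm:prior} learns the prevalence but takes the error rates as known. If these are uncertain too, the posterior need not have the form \eqref{eq:family}, and the proof of Lemma~\ref{lem:order} does not apply. Finally, all of our results concern one machine and one batch. Optimal policies with costly preemption remain to be found for arrivals over time and for several radiologists.

\end{document}
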